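# Identifying the Mineral Rights Model from Bids Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing identification results for the mineral rights model, the standard model of common value auctions, need functional forms, signal supports that move with the value, or data other than bids. We study the nonparametric model when only the first-price bids of a fixed number $N$ of bidders are observed. Treating bids as conditionally independent measurements, we recover the value up to an increasing transformation and then remove that transformation through the equilibrium condition. We prove that three bidders are necessary and generically sufficient. With $N\ge3$ a generic smooth model is identified among all models with bounded values, and with $N=2$ no smooth model is. With $N\ge4$, two injectivity conditions on the true model alone suffice, and we verify them for location, scale and exponential families. With $N\ge6$, identification survives nonseparable auction heterogeneity that the bidders observe and the analyst does not.

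## 1 Introduction

In many auctions the object is worth the same to every bidder, but nobody knows how much. Oil leases are the leading example. The mineral rights model (Wilson, 1977; Milgrom and Weber, 1982) describes this situation by a hidden value and by private signals that are independent given the value. Its primitives determine the winner's curse, the bidders' rents, and the effect of changing the format or the number of bidders. Whether they can be recovered from bids is a basic question in the econometrics of auctions.

The best known answers are negative. Laffont and Vuong (1996) showed that the scale of the signals is arbitrary and that an affiliated private value model always reproduces the bids. Athey and Haile (2002) give further negative results. Later work therefore uses realized values (Hendricks et al., 2003) or bidder-specific covariates (Somaini, 2020; Gimenes and Guerre, 2020), reports bounds (Syrgkanis et al., 2018), or stays parametric in the tradition of Paarsch (1992). The negative results do not decide whether the joint law of the value and the bids is determined once the mineral rights structure is maintained.

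Several papers answer this question in subclasses. Li et al. (2000) assume that signals equal the value times independent noise and that the expected value at a tie is log-linear. Février (2008) uses signal supports that move with the value, an approach developed for general mixtures by D'Haultfœuille and Février (2015). It does not apply to signals with a common support, such as normal or lognormal ones. He (2015) identifies the signal distribution and reserve-price counterfactuals within a nonparametric subclass. Measurement error methods have also been used to recover bid distributions given a latent auction state, mainly under private values (Hu et al., 2013; Mbakop, 2021; Luo et al., 2024). To our knowledge, the general question has remained open.

We address it with the strategy that Zheng et al. (2025), building on Hu and Schennach (2008), proposed for nonparametric factor analysis. Conditional independence determines a latent variable up to an invertible map, however the noise enters, and a structural restriction then removes the map. In an auction the measurements are the bids, and the restriction is optimal bidding. This gives identification from four bidders with no completeness condition on the competing model. We then show that optimal bidding can generically replace the fourth measurement, so that three bidders suffice, and that two never do. Finally, we separate the hidden value from heterogeneity that is public among the bidders.

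## 2 Preliminary

One object is sold by a first-price sealed-bid auction, without reserve price, to $N\ge2$ risk-neutral bidders. A *model* is a triple $\theta=(\mu,f,\beta)$ with the following properties.

- **(M1)** The value $V$ has law $\mu$ on a Borel set $\mathcal V\subseteq\mathbb R$, and $\mathbb E|V|<\infty$. Given $V=v$, the signals $S_1,\dots,S_N$ are independent with density $f(\cdot|v)$ on an open interval $\mathcal S$. The function $f$ is measurable, positive, continuous in $s$, and bounded on $J\times\mathcal V$ for every compact $J\subset\mathcal S$.
- **(M2)** For $v<v'$ in $\mathcal V$, the ratio $f(s|v')/f(s|v)$ is nondecreasing and nonconstant in $s$.
- **(M3)** The bids are $B_i=\beta(S_i)$, where $\beta$ is a symmetric Bayes–Nash equilibrium of class $C^1$ with $\beta'>0$.

The analyst knows only the law of $B=(B_1,\dots,B_N)$. Signals have no units, so we call two models *equivalent* if they give the same law of $(V,B)$. They then have the same $\mu$, and the same $f$ up to an increasing relabeling of the signals. A model is *identified* in a class if every model of the class with the same law of $B$ is equivalent to it. A model is *bounded* if $\mathcal V$ is bounded.

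**Technical Notations.** We write $f_s(v)=f(s|v)$ and $F_s(v)=\mathbb P(S_1\le s\mid V=v)$, and regard both as elements of $L^2(\mu)$. Hats mark a competing model. The first-order condition of a bidder with signal $s$ is

$$
(N-1)\int (v-\beta(s))\,f_s^2F_s^{N-2}\,d\mu=\beta'(s)\int f_sF_s^{N-1}\,d\mu. \tag{1}
$$

Appendix A collects the notation.

## 3 Identifiability Theory

We begin with what the bids reveal. The following lemma is a form of the first-order approach of Laffont and Vuong (1996) and Guerre et al. (2000).

**Lemma 1.** *(a) Let $\theta$ and $\hat\theta$ give the same law of bids. After relabeling the signals of $\hat\theta$, we have $\hat{\mathcal S}=\mathcal S$, $\hat\beta=\beta$, and*

$$
\int f_{s_1}\cdots f_{s_k}\,d\mu=\int \hat f_{s_1}\cdots \hat f_{s_k}\,d\hat\mu\qquad(k\le N,\ s_i\in\mathcal S), \tag{2}
$$

$$
\int v\,f_s^2F_s^{N-2}\,d\mu=\int v\,\hat f_s^2\hat F_s^{N-2}\,d\hat\mu\qquad(s\in\mathcal S). \tag{3}
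$$

*(b) Conversely, let $\theta$ be a model and let $(\hat\mu,\hat f)$ satisfy (M1), (M2), (2) and (3) on the same $\mathcal S$. Then $(\hat\mu,\hat f,\beta)$ is a model with the same law of bids.*

The proof is in Appendix B.1. We always use this relabeling below.

### 3.1 Distribution Identifiability

We first recover the conditional bid distributions, without attaching values to them.

**Assumption 1.** If $\varphi\in L^2(\mu)$ and $\int\varphi f_s\,d\mu=0$ for all $s$, then $\varphi=0$.

This is the usual completeness condition. It says that every reweighting of the value distribution changes the distribution of a signal.

**Theorem 1.** *Let $\theta$ satisfy Assumption 1, and let $\hat\theta$ give the same law of bids. Suppose that $N\ge4$, or that $N=3$ and $\hat\theta$ also satisfies Assumption 1. Then $(\hat V,\hat B)$ has the law of $(h(V),B)$ for a function $h$ that is strictly increasing on a set of full $\mu$-measure.*

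The proof is in Appendix B.2. The case $N=3$ is a symmetric counterpart of the three-measurement statements of Hu and Schennach (2008) and Zheng et al. (2025). We do not invoke those statements, because symmetry among the bidders lets us replace their diagonalization by an isometry. For finite mixtures, the thresholds three and four appear in Vandermeulen and Scott (2019). With four bidders the competitor need not be complete. This matters because completeness is in general untestable (Canay et al., 2013).

### 3.2 Identifiability of the Value

Rents are measured in money, so $h$ must be removed. Measurement error models do this by assuming that some measurement is centered at the truth. Bids are shaded strategically and have no such property, so we use (3) instead.

**Assumption 2** (Pivotal Variability)**.** If $\varphi\in L^1(\mu)$ and $\int\varphi f_s^2F_s^{N-2}\,d\mu=0$ for all $s$, then $\varphi=0$.

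The weight $f_s^2F_s^{N-2}$ is the likelihood of a tie for the highest signal at $s$. The assumption asks that beliefs at a tie vary enough with its level.

**Theorem 2.** *Let $\theta$ satisfy Assumptions 1 and 2. If $N\ge4$, it is identified among all models. If $N=3$, it is identified among the models that satisfy Assumption 1.*

Both assumptions hold for the usual specifications, whatever the value distribution.

**Proposition 1.** *Assumptions 1 and 2 hold for every $\mu$ and every $N\ge3$ if, after relabeling the signals, $f$ has one of the following forms with $\psi$ strictly increasing:*

1. *$f(s|v)=q(s-\psi(v))$ on $\mathcal S=\mathbb R$, with $q$ a positive log-concave density;*
2. *$f(s|v)=c(v)q(s)e^{s\psi(v)}$ on $\mathcal S=(0,\bar s)$, with $\bar s\le\infty$ and $\psi$ bounded.*

The proofs are in Appendix B.3. After taking logarithms, the first form includes scale families such as lognormal, gamma and Weibull signals. The analyst need not know $q$ or $\psi$, or even that the model has one of these forms. For log-concave noise, this removes the log-linearity required by Li et al. (2000).

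### 3.3 The Number of Bidders

We now determine how many bidders are needed when the competitor is not assumed complete. Let

$$
\mathcal F=\Big\{f\in C^\infty([0,1]^2):\ f>0,\ \int_0^1f(s|v)\,ds=1,\ \partial_s\partial_v\log f>0\Big\},
$$

with the $C^\infty$ topology. It is open in a closed affine subspace of a Fréchet space, so it is a Baire space. A model is *regular* if $f\in\mathcal F$ and $\mu$ has a positive smooth density $m$ on $[0,1]$. Every such pair $(m,f)$ has an equilibrium satisfying (M3), the Milgrom–Weber equilibrium recalled in Appendix B.1.

**Theorem 3.** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal F$ such that, for every $N\ge3$, every regular model with $f\in\mathcal G$ is identified among all bounded models.*

The proof is in Appendix B.4. The set $\mathcal G$ does not depend on the value density. The competitor may be incomplete, have atoms, and have any bounded range of values.

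Intuitively, (3) makes the value an additional measurement, although one that is seen only at ties. For generic $f$, ties determine the same moment at two different signals. Values and signals move together, and this monotonicity turns the extra moment into a variance bound that forces the two models to agree.

**Theorem 4.** *Let $N=2$, let $\theta$ be any regular model, and let $v_*>1$. There is a bounded model with the same law of bids in which $\mathbb P(\hat V=v_*)>0$. Hence no regular model is identified among bounded models.*

The proof is in Appendix B.5. With two bidders, the data cannot exclude a rare state of arbitrarily high value. The restriction to generic $f$ in Theorem 3 is also unavoidable.

**Proposition 2.** *For $f$ in a dense subset of $\mathcal F$ and every $N$, no regular model with signal density $f$ is identified, even among regular models.*

The proof is in Appendix B.6.

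### 3.4 Unobserved Heterogeneity

Bids may also be correlated because the bidders share information that the analyst lacks (Haile and Kitamura, 2019). Let $W$ be such a public state. Given $W=w$, the auction follows a model $\theta_w$ that depends measurably on $w$. Write $\mu_w$ for its value distribution and $g(\cdot|v,w)$ for its conditional bid density.

**Assumption 3** (Support Variability)**.** The bid range of $\theta_w$ is bounded, and its upper end is one-to-one in $w$. Label the states so that the range is $(\ell(w),w)$. Then:

1. $W$ has a Lebesgue density $p_W$;
2. for each $\kappa>0$, the functions $g(\cdot|v,w)$ are bounded and Lipschitz on $(\ell(w)+\kappa,w)$, uniformly in $(v,w)$;
3. $\bar g(v,w):=\lim_{b\uparrow w}g(b|v,w)>0$.

The two latent variables act differently. Bidders can respond to $W$, so it moves the highest possible bid. They cannot respond to $V$, so it does not.

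**Theorem 5.** *Let $N\ge6$, and let two heterogeneous models satisfying Assumption 3 give the same law of bids. Suppose that in the first, $\theta_W$ almost surely satisfies Assumptions 1 and 2. Then the two give the same law of $(W,V,B)$.*

The proof is in Appendix B.7. The use of a moving boundary follows D'Haultfœuille and Février (2015) and Guerre and Luo (2022). Compiani et al. (2020) combine common values and heterogeneity through separability and an entry model, and recover expected values at ties. Theorem 5 needs neither restriction and recovers the law of the value itself.

## 4 Estimation

Identification yields a consistent minimum-distance estimator. Let $\Theta$ be a set of regular pairs $(m,f)$ that is compact in the uniform norm, each with its Milgrom–Weber equilibrium. Given independent auctions, choose an element of $\Theta$ whose law of bids is closest to the empirical law in the bounded Lipschitz metric.

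**Proposition 3.** *If $N\ge3$, the true model lies in $\Theta$, and $f\in\mathcal G$, then the fitted law of $(V,B)$ almost surely converges weakly to the true one as the number of auctions grows.*

The proof is in Appendix B.8.

## 5 Conclusion

Bids alone generically identify the mineral rights model, and three bidders are the exact threshold. Four bidders identify the standard families against all competitors, and six allow nonseparable heterogeneity. The results assume symmetry, risk neutrality and observation of all bids, and they do not test common against private values. Genericity is meant in the sense of Baire. We do not know whether three bidders identify the particular families of Proposition 1 against incomplete competitors. Convergence rates and empirical performance are not studied here.

## Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $V,\ \mu,\ m$ | common value, its law, and its density in a regular model |
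| $f_s,\ F_s$ | signal density and distribution function at $s$, as functions of $v$ |
| $\beta,\ g,\ G$ | strategy, conditional bid density and distribution function |
| $\mathcal F,\ \mathcal G$ | regular signal densities and their generic subset |
| $U$ | the isometry $L^2(\mu)\to L^2(\hat\mu)$ with $Uf_s=\hat f_s$ |
| $W$ | public state, labeled by the highest possible bid |

## Appendix B: Proofs

We use three standard consequences of (M2). For $s>t$, the function $f_s/f_t$ is nondecreasing in $v$, and so is $F_s/F_t$. The functions $F_t$ and $F_t/f_t$ are nonincreasing in $v$.

### B.1 Proof of Lemma 1

*Condition (1) characterizes equilibrium.* Assume (M1) and (M2), and let $\beta$ be $C^1$ with $\beta'>0$. Up to a positive factor depending on $s$, a bidder with signal $s$ who bids $\beta(t)$ earns
$$
\Pi(s,t)=\int(v-\beta(t))F_t^{N-1}f_s\,d\mu .
$$
By (M1) we may differentiate under the integral:
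$$
\partial_t\Pi(s,t)=\int\Big[(N-1)(v-\beta(t))-\beta'(t)\frac{F_t}{f_t}\Big]\,\frac{f_s}{f_t}\; f_t^2F_t^{N-2}\,d\mu .
$$
In equilibrium this vanishes at $t=s$, which is (1).

Conversely, assume (1). The bracket is nondecreasing in $v$ and has integral zero against $f_t^2F_t^{N-2}\mu$. Chebyshev's covariance inequality gives $\partial_t\Pi\ge0$ for $t<s$ and $\partial_t\Pi\le0$ for $t>s$. A bid outside the range of $\beta$ earns at most the limit of $\Pi(s,t)$ at the corresponding end of $\mathcal S$. So $\beta$ is an equilibrium.

*(a)* Each bid range is an open interval on which the bid density is positive, so the two ranges coincide. Relabel the competitor's signals by the $C^1$ diffeomorphism $\beta^{-1}\circ\hat\beta$. This preserves (M1)–(M3) and gives $\hat\beta=\beta$. The signals now have the same joint law. Their densities are continuous by dominated convergence, which gives (2).

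Integrating (2) in some of its variables shows that $\int f_s^2F_s^{N-2}d\mu$ and $\int f_sF_s^{N-1}d\mu$ agree in the two models. Comparing the two versions of (1) gives (3).

*(b)* The same integration, together with (3), transfers (1) to $(\hat\mu,\hat f,\beta)$. So $\beta$ is an equilibrium there, and (2) gives the same law of bids. ∎

*The Milgrom–Weber equilibrium.* For a regular pair put
$$
\xi(s)=\frac{\int vf_s^2F_s^{N-2}d\mu}{\int f_s^2F_s^{N-2}d\mu},\qquad
\lambda(s)=\frac{(N-1)\int f_s^2F_s^{N-2}d\mu}{\int f_sF_s^{N-1}d\mu},
$$
$$
\beta(s)=\int_0^s\xi(t)\,\lambda(t)e^{-\int_t^s\lambda}\,dt. \tag{4}
$$
Since $\lambda(s)\ge c/s$ for some $c>0$, the weight in (4) is a probability density on $(0,s)$. The strict likelihood ratio order makes $\xi$ strictly increasing. Thus $\beta<\xi$ and $\beta'=\lambda(\xi-\beta)>0$, which is (1).

### B.2 Proof of Theorem 1

By Lemma 1(a), it suffices to prove the following statement, which does not involve equilibrium.

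**Lemma 2.** *Let $(\mu,f)$ and $(\hat\mu,\hat f)$ satisfy (M1) and (M2) on the same interval, and let the first satisfy Assumption 1.*

*(a) If (2) holds for $k\le2$, there is a linear isometry $U:L^2(\mu)\to L^2(\hat\mu)$ with $Uf_s=\hat f_s$ and $U1=1$.*

*(b) Suppose that (2) holds for $k\le4$, or that it holds for $k\le3$ and the second pair also satisfies Assumption 1. Then there is an increasing Borel bijection $h$ between sets of full measure with $h_*\mu=\hat\mu$ and $\hat f(\cdot|h(v))=f(\cdot|v)$.*

*Proof.* (a) The $f_s$ span a dense subspace and have the same inner products as the $\hat f_s$. This defines $U$. Expanding $\|Ux-y\|^2$ shows that
$$
U^*y=x\ \text{ and }\ \|y\|=\|x\|\quad\Longrightarrow\quad y=Ux. \tag{5}
$$
The case $k=1$ gives $U^*1=1$, so $U1=1$.

(b) The case $k=3$ gives $U^*(\hat f_s\hat f_t)=f_sf_t$. If the second pair satisfies Assumption 1, then $U$ is onto. If (2) holds for $k=4$, then (5) applies. In both cases $U(f_sf_t)=\hat f_s\,Uf_t$.

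Since $f_s$ and $\hat f_s$ are bounded, this extends to $U(f_s\varphi)=\hat f_s\,U\varphi$ for all $\varphi\in L^2(\mu)$. Iterating from $\varphi=1$ and pairing with $U1=1$ gives (2) for every $k$.

Bounded random variables are determined in law by their joint moments. Hence the maps $\iota(v)=(f_s(v))_{s\in\mathcal S\cap\mathbb Q}$ and $\hat\iota(v)=(\hat f_s(v))_{s\in\mathcal S\cap\mathbb Q}$ send $\mu$ and $\hat\mu$ to the same measure. They are injective by (M2) and continuity in $s$. By the Lusin–Souslin theorem they have Borel images and Borel inverses.

Take $h=\hat\iota^{-1}\circ\iota$ over the intersection of the images. If $v<v'$ and $h(v)>h(v')$, then $f(\cdot|v')/f(\cdot|v)$ would be both nondecreasing and nonincreasing, contrary to (M2). ∎

### B.3 Proofs of Theorem 2 and Proposition 1

*Theorem 2.* Take $h$ from Lemma 2. It lies in $L^1(\mu)$ because $\mathbb E|\hat V|<\infty$. Equation (3) becomes
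$$
\int(h(v)-v)f_s^2F_s^{N-2}\,d\mu=0\qquad(s\in\mathcal S).
$$
Assumption 2 gives $h(v)=v$ almost everywhere. ∎

*Proposition 1.* Relabeling multiplies each $f_s$ by a positive constant, so it affects neither assumption. Let $\varphi\in L^1(\mu)$.

For the first form, let $Q$ be the distribution function of $q$ and let $\nu=\psi_*(\varphi\mu)$. The integrals in the two assumptions are $(k*\nu)(s)$, with $k=q$ and $k=q^2Q^{N-2}$ respectively. A log-concave density is bounded and has exponential tails. So the Fourier transform of $k$ is real analytic, and it is positive at the origin. Its zeros are therefore isolated. If $k*\nu=0$, the continuous Fourier transform of $\nu$ vanishes everywhere. Thus $\nu=0$, and $\varphi=0$ because $\psi$ is injective.

For the second form, $c$ is bounded by (M1), so $H_j(x)=\int\varphi c^je^{x\psi}d\mu$ is entire. If $H_j\equiv0$, the compactly supported measure $\psi_*(\varphi c^j\mu)$ has zero moments, and $\varphi=0$. The integral in Assumption 1 is $q(s)H_1(s)$, which settles that case. The integral in Assumption 2 is
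$$
q(s)^2\int_{(0,s)^{N-2}}H_N\Big(2s+\sum_jt_j\Big)\prod_jq(t_j)\,dt .
$$
If $H_N\not\equiv0$, it has a strict constant sign on some interval $(0,\varepsilon)$. The integral is then nonzero for $s<\varepsilon/N$. ∎

### B.4 Proof of Theorem 3

The first lemma extracts from (3) a moment that does not involve a tie.

**Lemma 3.** *Fix $N\ge3$, $t\in(0,1)$, a polynomial $e(v)$ and $\varepsilon>0$. There is a dense open set $\mathcal O\subset\mathcal F$ such that each $f\in\mathcal O$ has a finite combination $a=\sum_lc_lf_{s_l}$ with the following properties.*

*(i) $\|a-e\|_\infty\le\varepsilon$.*

*(ii) Let $\mu$ be a probability measure on $[0,1]$, and let $(\hat\mu,\hat f)$ satisfy (M1), (2) and (3). Let $K\ge1$ bound $|v|$ on $\hat{\mathcal V}$ and $\hat f$ on $[t,(1+t)/2]\times\hat{\mathcal V}$. Then $\hat a=\sum_lc_l\hat f_{s_l}$ satisfies*
$$
\Big|\int v\,\hat a^2\hat F_t^{N-2}d\hat\mu-\int v\,a^2F_t^{N-2}d\mu\Big|\le K^N\varepsilon .
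$$

*Proof. Step 1: a dense family.* Take $f^\circ\in\mathcal F$, an integer $M\ge2$, and an integer $n>N(M+1)$. Put
$$
P(x,v)=\sum_{j=0}^M\partial_s^jf^\circ(t|v)\frac{x^j}{j!}+e(v)x^n .
$$
Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and let $\omega$ be a smooth probability density supported in $(0,t/2)$. Define
$$
\Delta(s,v)=\chi\Big(\frac{s-t}{\delta}\Big)\big(P(s-t,v)-f^\circ(s|v)\big),\qquad
f^*=f^\circ+\Delta-\omega(s)\int_0^1\Delta(s',v)\,ds'.
$$
Taylor's theorem gives $\|\Delta\|_{C^M}=O(\delta)$. For small $\delta$ we therefore have $f^*\in\mathcal F$, $t+\delta\le(1+t)/2$, and $f^*_{t+x}=P(x,\cdot)$ for $0\le x\le\delta$. Since $f^\circ$ and $M$ are arbitrary and $\delta$ is arbitrarily small, these $f^*$ are dense in $\mathcal F$. It suffices to prove (i) and (ii) on a uniform-norm neighborhood of each of them.

*Step 2: one coefficient.* Let $q(x)=\sum_{j\le M}q_jx^j+q_nx^n$, with coefficients that are functions of $v$. For a function $\Phi$ of $v$, set
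$$
\Lambda[q,\Phi](x)=q(x)^2\Big(\Phi+\int_0^xq\Big)^{N-2}.
$$
We claim that the coefficient of $x^{2n}$ is $q_n^2\Phi^{N-2}$.

In each of the $N$ factors, every exponent is $0$ or $n$ plus a remainder in $\{0,\dots,M+1\}$. The remainders sum to less than $n$, so in a term of degree $2n$ they all vanish. The only term of $\Phi+\int_0^xq$ with zero remainder is $\Phi$. Both copies of $q$ must then contribute $q_nx^n$, which proves the claim.

*Step 3: interpolation.* Let $\mathcal P=\operatorname{span}\{1,x,\dots,x^M,x^n\}$. Choose nodes $x_l\in[0,\delta]$ and $L_l\in\mathcal P$ such that $p=\sum_lp(x_l)L_l$ for every $p\in\mathcal P$. Let $s_l=t+x_l$, and let $c_l$ be the coefficient of $x^n$ in $L_l$. The polynomials
$$
q(x)=\sum_lL_l(x)f_{s_l},\qquad \hat q(x)=\sum_lL_l(x)\hat f_{s_l}
$$
have the form of Step 2, with $q_n=a$ and $\hat q_n=\hat a$.

Suppose $\|f-f^*\|_\infty<\eta\le1$. Below, $C$ depends only on $f^*,N,M,n,\delta$ and the nodes. The interpolation is exact for $f^*$, so
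$$
\|a-e\|_\infty\le C\eta,\qquad\|f_{t+x}-q(x)\|_\infty\le C\eta\quad(0\le x\le\delta).
$$
By (2) with $k=2$,
$$
\|\hat f_{t+x}-\hat q(x)\|_{L^2(\hat\mu)}=\|f_{t+x}-q(x)\|_{L^2(\mu)}\le C\eta .
$$
Integration in $x$ gives the same bound for $\hat F_{t+x}-\hat F_t-\int_0^x\hat q$. All these functions are bounded by $CK$. Replacing the $N$ factors one at a time yields
$$
\Big|\int v\big(\hat f_{t+x}^2\hat F_{t+x}^{N-2}-\Lambda[\hat q,\hat F_t](x)\big)d\hat\mu\Big|\le CK^N\eta .
$$
The same estimate holds without hats. By (3), the real polynomial
$$
x\mapsto\int v\,\Lambda[\hat q,\hat F_t](x)\,d\hat\mu-\int v\,\Lambda[q,F_t](x)\,d\mu
$$
is bounded by $CK^N\eta$ on $[0,\delta]$. Its degree is at most $N(n+1)$, so each of its coefficients is bounded by $CK^N\eta$ with a larger $C$. By Step 2, the coefficient of $x^{2n}$ is the difference in (ii). Choose $\eta$ so that $C\eta\le\varepsilon$. ∎

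The second lemma is where monotonicity enters.

**Lemma 4.** *Let $\mu$ have a positive density on $[0,1]$, and let $\hat\mu$ be a probability measure on a bounded set $\hat{\mathcal V}$. Let $\zeta\in C^1[0,1]$ have $\zeta'>0$, and let $\hat\zeta$ be bounded and nondecreasing on $\hat{\mathcal V}$. Suppose that a linear isometry $U:L^2(\mu)\to L^2(\hat\mu)$ satisfies*
$$
\int(v-x)(\hat\zeta-y)(Ue)^2d\hat\mu=\int(v-x)(\zeta-y)e^2d\mu \tag{6}
$$
*for all $e\in L^2(\mu)$ and $x,y\in\mathbb R$. Then $U(ve)=v\,Ue$ for all $e$.*

*Proof.* For $x\in\hat{\mathcal V}$ and $y=\hat\zeta(x)$, the left side of (6) is nonnegative for every $e$. Hence $(v-x)(\zeta(v)-\hat\zeta(x))\ge0$ for all $v\in[0,1]$.

Fix $\kappa\in(0,1/2)$ and $z\in[\kappa,1-\kappa]$. The last inequality gives $\hat\zeta(x)\ge\zeta(\min(x,1))$ for $x>z$, and $\hat\zeta(x)\le\zeta(\max(x,0))$ for $x<z$. Since $\min\zeta'>0$ and $\hat{\mathcal V}$ is bounded, there is $c_\kappa>0$, independent of $z$, with
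$$
(x-z)(\hat\zeta(x)-\zeta(z))\ge c_\kappa(x-z)^2\qquad(x\in\hat{\mathcal V}).
$$

Let $e$ be supported in an interval $I\subset[\kappa,1-\kappa]$ of length $\delta$, and take $z\in I$. Equation (6) at $(z,\zeta(z))$ gives
$$
c_\kappa\|(v-z)Ue\|^2\le(\max\zeta')\,\delta^2\|e\|^2 .
$$
The bounded operator $De=v\,Ue-U(ve)$ can be written as $(v-z)Ue-U((v-z)e)$. Therefore $\|De\|\le C_\kappa\delta\|e\|$.

Now let $e$ be supported in $[\kappa,1-\kappa]$, and split it into pieces $e_1,\dots,e_p$ on intervals of equal length. Then
$$
\|De\|\le C_\kappa p^{-1}\sum_j\|e_j\|\le C_\kappa p^{-1/2}\|e\| .
$$
Letting $p\to\infty$ gives $De=0$. Such $e$ are dense as $\kappa$ varies, so $D=0$. ∎

*Proof of Theorem 3.* Let $\mathcal G$ be the intersection of the sets $\mathcal O$ over all $N\ge3$, rational $t\in(0,1)$, polynomials $e$ with rational coefficients, and $\varepsilon=1,1/2,1/3,\dots$. It is a dense $G_\delta$ by Baire's theorem.

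Take a regular model with $f\in\mathcal G$ and a bounded competitor with the same law of bids. Lemma 3(i) implies Assumption 1, so Lemma 2(a) provides $U$. Fix $t$ and $e$, and let $\varepsilon\to0$ in Lemma 3. The constant $K$ stays fixed, $a\to e$ uniformly, and $\hat a=Ua\to Ue$ in $L^2(\hat\mu)$. Thus
$$
\int v\,\hat F_t^{N-2}(Ue)^2d\hat\mu=\int v\,F_t^{N-2}e^2d\mu. \tag{7}
$$
By continuity, (7) holds for all $e\in L^2(\mu)$.

Letting $t\uparrow1$ gives (7) without the factors $F_t^{N-2}$ and $\hat F_t^{N-2}$. Integrating (2) over $(0,t)$ in $N-2$ variables gives (7) without the factor $v$, first for combinations of the $f_s$ and then for all $e$. Together with the isometry property, these identities give (6) for
$$
\zeta=-F_{1/2}^{N-2},\qquad\hat\zeta=-\hat F_{1/2}^{N-2}.
$$

The function $\hat\zeta$ is nondecreasing by (M2). The score $\partial_v\log f(s|v)$ is strictly increasing in $s$ and has mean zero, so $\partial_vF_{1/2}<0$. Since $N\ge3$, it follows that $\zeta'>0$.

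Lemma 4 and $U1=1$ now give $Uv^k=v^k$ for all $k$. Hence $\int v^kd\hat\mu=\langle Uv^k,U1\rangle=\int v^kd\mu$. Both measures have bounded support, so $\hat\mu=\mu$ and $U$ is the identity. Thus $\hat f_s=f_s$ almost everywhere for each rational $s$, and continuity in $s$ finishes the proof. ∎

### B.5 Proof of Theorem 4

We couple a new state weakly to the continuum of existing ones. The operator $T$ below is adapted from the eigenfunction expansion in the model of Friedrichs (1948). We verify the properties that we need.

*Step 1: a signal density for the new state.* Let $r=\sqrt m$. We choose $\chi\in C_c^\infty(0,1)$ with $\int\chi r\,dv=1$ such that $f_*(s)=\int\chi rf_s\,dv$ satisfies
$$
f_*>0,\qquad\partial_s\log f_*>\partial_s\log f(\cdot|1)\qquad\text{on }[0,1]. \tag{8}
$$
For small $\sigma>0$, the function $f(\cdot|1)\big(1+\sigma\,\partial_v\log f(\cdot|1)\big)$ satisfies these strict inequalities. Put $\chi r=\varphi-\sigma\varphi'$, where $\varphi\in C_c^\infty(0,1)$ is a probability density concentrated near $1$. Then $f_*=\int\varphi\,(f+\sigma\partial_vf)\,dv$ is close to that function in $C^1$, which gives (8).

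*Step 2: two identities.* Let $\mathcal Ha(v)=\mathrm{p.v.}\int a(x)/(v-x)\,dx$. This operator is bounded and antisymmetric on $L^2(\mathbb R)$, with Fourier multiplier $-i\pi\operatorname{sgn}$. For compactly supported $a$, it satisfies $v\,\mathcal Ha-\mathcal H(va)=\int a$.

For small $\varepsilon>0$, define on $[0,1]$
$$
u=\varepsilon\chi,\qquad\Phi=\frac1{v_*-v}-\mathcal H(u^2)>0,\qquad R=\sqrt{\Phi^2+\pi^2u^4},\qquad\alpha=\frac\Phi R,\qquad\gamma=\frac uR .
$$
Define bounded linear maps on $L^2[0,1]$ by
$$
Ta=\alpha a-u\,\mathcal H(\gamma a),\qquad\tau(a)=\int\frac{\gamma a}{v_*-v}\,dv .
$$
We claim that
$$
\int Ta\,Tb\,dv+\tau(a)\tau(b)=\int ab\,dv, \tag{9}
$$
$$
\int v\,Ta\,Tb\,dv+v_*\tau(a)\tau(b)=\int v\,ab\,dv. \tag{10}
$$

Antisymmetry and $u\alpha=\gamma\Phi$ give
$$
\int u\,Tb\,dv=\int\gamma b\,\big(\Phi+\mathcal H(u^2)\big)dv=\tau(b).
$$
We also have $v\,Ta-T(va)=-u\int\gamma a$ and $v_*\tau(a)-\tau(va)=\int\gamma a$. Write the left side of (9) as $\langle Aa,b\rangle$, with $A$ bounded and symmetric. The last three identities show that the left side of (10) equals $\langle A(va),b\rangle$.

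That side is symmetric in $a$ and $b$, so $A$ commutes with multiplication by $v$. Hence $A$ is multiplication by a bounded function $\rho$.

To find $\rho$, complexify and take $a_k=ae^{ikv}$ with $a$ smooth. As $k\to\infty$, we have $\tau(a_k)\to0$ and $\|\mathcal H(\gamma a_k)+i\pi\gamma a_k\|_2\to0$. Therefore
$$
\int\rho|a|^2=\lim_k\|Ta_k\|_2^2=\int(\alpha^2+\pi^2u^2\gamma^2)|a|^2=\int|a|^2 .
$$
So $\rho=1$, which proves (9) and (10).

*Step 3: the competitor.* On $\hat{\mathcal V}=[0,1]\cup\{v_*\}$ put
$$
\hat\mu=(Tr)^2dv+\tau(r)^2\delta_{v_*},\qquad
\hat f(s|v)=\frac{T(rf_s)(v)}{Tr(v)}\ \ (v\le1),\qquad
\hat f(s|v_*)=\frac{\tau(rf_s)}{\tau(r)} .
$$
As $\varepsilon\to0$, we have $\alpha\to1$ and $\gamma/\varepsilon\to(v_*-v)\chi$ in $C^\infty$. The operator $\mathcal H$ maps smooth functions supported in $\operatorname{supp}\chi$ continuously into $C^\infty[0,1]$. It follows that $Tr\to r$ and $\tau(r)/\varepsilon\to1$, that $\hat f\to f$ in $C^2([0,1]^2)$, and that $\hat f(\cdot|v_*)\to f_*$ in $C^1$.

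By linearity each $\hat f(\cdot|v)$ integrates to one, and by (9) $\hat\mu$ is a probability measure. For small $\varepsilon$, the convergence above and (8) give (M1) and (M2), and the atom has positive mass. Taking $a,b\in\{r\}\cup\{rf_s\}_s$ in (9) and (10) gives (2) and (3) for $N=2$. Lemma 1(b) completes the proof. ∎

### B.6 Proof of Proposition 2

Bernstein approximation in $v$ converges in $C^\infty$ and preserves $\int f\,ds=1$. So the elements of $\mathcal F$ that are polynomial in $v$ are dense.

If $f$ has degree $d$ in $v$, the integrands in (2) and (3) are polynomials in $v$ of degree at most $Nd+1$. Let $p\ne0$ be a polynomial orthogonal in $L^2[0,1]$ to all polynomials of degree at most $Nd+1$. For small $\varepsilon>0$, the pair $(m+\varepsilon p,f)$ is regular, has a different value distribution, and satisfies (2) and (3). Apply Lemma 1(b). ∎

### B.7 Proof of Theorem 5

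*Step 1: two bids locate the public state.* Fix rationals $x_3,\dots,x_N$ with maximum $\bar x$, and fix $w_0>\bar x$. Let $\kappa=(w_0-\bar x)/2$, let $0<\delta<\kappa$, and put
$$
\varphi=\mathbf 1_{(w_0-\delta,w_0)}-\mathbf 1_{(w_0,w_0+\delta)},\qquad A=\int\varphi(b)\,g(b|V,W)\,db .
$$
By conditional independence,
$$
\mathbb E\Big[\varphi(B_1)\varphi(B_2)\prod_{j\ge3}\mathbf 1\{B_j\le x_j\}\Big]=\mathbb E\Big[A^2\prod_{j\ge3}G(x_j|V,W)\Big]. \tag{11}
$$
Only states with $\ell(W)<\bar x$ contribute, and for them $w_0-\delta>\ell(W)+\kappa$. Assumption 3 gives, uniformly over these states,
$$
A=\bar g(V,W)\,(\delta-|W-w_0|)_++O(\delta^2).
$$
Hence $A^2$ differs from $\bar g^2(\delta-|W-w_0|)_+^2$ by $O(\delta^3)\mathbf 1\{|W-w_0|<\delta\}+O(\delta^4)$. This error has expectation $o(\delta^3)$.

Define
$$
Q(w)=p_W(w)\int\bar g(v,w)^2\prod_{j\ge3}G(x_j|v,w)\,d\mu_w(v).
$$
The bounds in Assumption 3 make $Q$ locally integrable on $(\bar x,\infty)$. Since $\int(\delta-|x|)_+^2dx=2\delta^3/3$, Lebesgue's differentiation theorem shows that (11), divided by $2\delta^3/3$, tends to $Q(w_0)$ for almost every $w_0>\bar x$.

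The left side of (11) is observed. So for almost every $w$, we have $Q(w)=\hat Q(w)$ simultaneously for all rational $x_j<w$.

*Step 2: the other bids recover the value.* Fix such a $w$. Letting all $x_j\uparrow w$ shows that the finite measures
$$
p_W(w)\,\bar g(\cdot,w)^2\mu_w\qquad\text{and}\qquad\hat p_W(w)\,\hat{\bar g}(\cdot,w)^2\hat\mu_w
$$
have the same mass. In particular, $p_W(w)>0$ exactly when $\hat p_W(w)>0$. In that case, normalize them to probability measures $\nu$ and $\hat\nu$.

By Step 1, $\nu$ and $\hat\nu$ generate the same law of $N-2\ge4$ conditionally independent bids. The bid ranges therefore agree, and (2) holds for $k\le4$ with bids in the role of signals. Assumption 1 passes from $\mu_w$ to $\nu$, because $d\nu/d\mu_w$ is positive and bounded.

Lemma 2(b) gives $h$ with $h_*\nu=\hat\nu$ and $\hat g(\cdot|h(v),w)=g(\cdot|v,w)$. In particular $\hat{\bar g}(h(v),w)=\bar g(v,w)$. Dividing out these weights gives
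$$
p_W(w)\,h_*\mu_w=\hat p_W(w)\,\hat\mu_w .
$$
Comparing masses yields $p_W(w)=\hat p_W(w)$, and then $h_*\mu_w=\hat\mu_w$. Thus $\theta_w$ and $\hat\theta_w$ give the same law of all $N$ bids. By Theorem 2 they are equivalent. ∎

### B.8 Proof of Proposition 3

Let $(m_k,f_k)\to(m,f)$ uniformly in $\Theta$. Then $\xi_k\to\xi$ and $\lambda_k\to\lambda$ locally uniformly on $(0,1]$, and $0\le\xi_k\le1$. Scheffé's lemma, applied to the weights in (4), gives $\beta_k\to\beta$ pointwise. So the law of $(V,B)$ is weakly continuous on $\Theta$, and a minimizer exists.

Almost surely, the empirical law of bids converges weakly to the true law. By the minimizing property, so does the fitted law of bids. Every limit point of the estimators in $\Theta$ therefore gives the true law of bids, and by Theorem 3 it gives the true law of $(V,B)$. Compactness and continuity complete the proof. ∎
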